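# Divergence and convergence of explicit viscosity algorithms for zero points of $m$-accretive operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Cho and Wang proved two convergence theorems in reflexive spaces with a uniformly Gâteaux differentiable norm and normal structure. One concerns the viscosity path of a continuous bounded strong pseudocontraction $f$, and the other a relaxed resolvent algorithm with a constant anchor. We ask whether the parameters of the algorithm can at least be tuned to the data so that it still converges when the anchor is replaced by $f(x_n)$. In general they cannot. In a uniformly convex renorming of $\ell^2$ we construct one $m$-accretive operator and one $f$ for which the error-free algorithm has no strong limit, for every choice of parameters allowed by their theorem and for a dense set of initial points. If instead the weight of the resolvent tends to zero slowly and the parameters vary regularly, then bounded orbits converge strongly in every superreflexive space of this class. Without superreflexivity, no averaging process with prescribed coefficients works for all data.

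**MSC:** 47H06; 47H09; 47J25; 46B20

**Keywords:** accretive operator; strong pseudocontraction; viscosity approximation; superreflexive space; zero point

## 1 Introduction and preliminaries

Throughout, $E$ is a smooth real Banach space and $j:E\to E^*$ is its normalized duality mapping, that is, the Gâteaux derivative of $\frac12\|\cdot\|^2$. The norm is *uniformly Gâteaux differentiable* exactly when $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets for each $h\in E$. The space has *normal structure* if each bounded convex set with more than one point contains a nondiametral point. By Enflo's theorem [1], $E$ is *superreflexive* exactly when it has an equivalent uniformly convex norm. Uniformly convex spaces are superreflexive and have normal structure.

Let $C\subset E$ be closed and convex. A mapping $f:C\to C$ is an *$\alpha$-strong pseudocontraction*, where $0<\alpha<1$, if

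$$\langle f(x)-f(y),j(x-y)\rangle\le\alpha\|x-y\|^2,\quad\forall x,y\in C.$$

It is *bounded* if it maps bounded sets to bounded sets. An operator $A\subset E\times E$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is defined on all of $E$. The resolvents are nonexpansive, and their fixed points are the zeros of $A$.

We work under the following hypotheses.

**(H)** *$E$ is reflexive, has normal structure and has a uniformly Gâteaux differentiable norm. The operator $A$ is $m$-accretive and has a zero, and $C=\overline{D(A)}$ is convex. The mapping $f:C\to C$ is a continuous bounded $\alpha$-strong pseudocontraction.*

The viscosity method of Moudafi [2] and Xu [3] selects a fixed point by means of a contraction. Qin, Cho and Wang [4] showed that its implicit form tolerates strong pseudocontractions. Under (H), the path

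$$x_t=tf(x_t)+(1-t)J_rx_t \tag{1.1}$$

converges strongly, as $t\to0$, to a zero $Q(f)$ of $A$. The explicit counterpart of (1.1) is

$$\begin{cases}x_0\in C,\\ y_n=\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_{n+1})+\delta_nu_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\quad\forall n\ge0.\end{cases}\tag{V}$$

Here $0<\alpha_n<1$, $\gamma_n>0$, $\beta_n,\delta_n\ge0$, $\beta_n+\gamma_n+\delta_n=1$, and $\{u_n\}$ is a bounded sequence in $C$. We call (V) *error-free* if $e_n=0$ and $\delta_n=0$ for all $n$. Extending work of Qin and Su [5], the paper [4] proves that (V) converges when $f$ is **constant**, the errors are summable, and

$$\begin{gathered}\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\\ \inf_nr_n>0,\qquad r_{n+1}-r_n\to0.\end{gathered}\tag{1.2}$$

It closes by asking for an explicit process for continuous strong pseudocontractions [4, Remark 2.8].

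There are reasons to expect that (V) with (1.2) is such a process. Suzuki [6] showed that convergence for constant anchors carries over to contractions, and even to Meir–Keeler contractions. Strong pseudocontractions also serve as anchors in [7]. Chidume [8, 9] proved convergence of their Mann iteration on bounded closed convex subsets of uniformly smooth spaces, and the counterexample of Chidume and Mutangadura [10] concerns pseudocontractions which are not strong.

Moreover, for bounded orbits the proof in [4] breaks at only one place. Pseudocontractivity controls $f(x_n)$ against $j(x_n-Q(f))$, whereas the recursion produces $j(x_{n+1}-Q(f))$. The discrepancy is harmless if $j$ or $f$ is uniformly continuous on bounded sets. For a merely continuous $f$, one might hope to remove it by taking steps which are small enough for that particular $f$. This leads to three questions.

1. Given $A$, $f$ and $x_0$, is there at least one choice of parameters satisfying (1.2), possibly depending on these data, for which the error-free process (V) converges?
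2. If not, can (V) be rescued by changing (1.2)?
3. Does some averaging process with coefficients fixed in advance work under (H) alone?

In Section 2 we answer the first question negatively, even for uniformly convex norms arbitrarily close to a Hilbert norm (Theorem 2.1). We answer the second positively in superreflexive spaces, where it is enough to let $\beta_n\to1$ slowly, with regularly varying parameters (Theorem 2.3). The answer to the third is negative (Theorem 2.5).

Two ideas are borrowed. Rotating slowly through successive coordinate planes is the device behind the classical examples of weak but not strong convergence [11–14]. In those examples a constant anchor restores strong convergence. Our task is to cancel that effect with a strong pseudocontraction, whatever the steps are. Telescoping convexity defects over dyadic scales, as in Lemma 1.5, is familiar from martingales in uniformly convex spaces [15].

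We first quote four known results.

**Lemma 1.1** [4] *Assume* (H) *and let $r>0$. The path* (1.1) *converges strongly to the unique $x^*=Q(f)\in A^{-1}(0)$ such that $\langle f(x^*)-x^*,j(p-x^*)\rangle\le0$ for all $p\in A^{-1}(0)$. If $\{x_n\}\subset C$ is bounded and $\|x_n-J_rx_n\|\to0$, then*

$$\limsup_{n\to\infty}\langle f(x^*)-x^*,j(x_n-x^*)\rangle\le0.$$

The first assertion is [4, Theorem 2.1]. By uniqueness, the constant anchor $u=f(x^*)$ has $Q(u)=x^*$. The second assertion is then [4, (2.24)], whose derivation uses only the stated properties of $\{x_n\}$.

**Lemma 1.2** [16] *Suppose that $a_n,c_n\ge0$, $0<t_n<1$, $\sum t_n=\infty$, $\sum c_n<\infty$ and $a_{n+1}\le(1-t_n)a_n+o(t_n)+c_n$. Then $a_n\to0$.*

**Lemma 1.3** (resolvent identity [17]) *If $A$ is $m$-accretive and $r,s>0$, then $\|J_rx-J_sx\|\le|1-r/s|\,\|x-J_sx\|$. In particular, $\|x-J_rx\|\le2\|x-J_sx\|$ for $r\le s$.*

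**Lemma 1.4** [18] *Let $T$ be a nonexpansive self-mapping of a bounded convex subset $D$ of a normed space. Let $z_0\in D$ and $z_{i+1}=(1-\gamma_i)z_i+\gamma_iTz_i$ with $0<\gamma_i<1$. Then*

$$\|z_n-Tz_n\|\le\operatorname{diam}(D)\Big(\pi\sum_{i<n}\gamma_i(1-\gamma_i)\Big)^{-1/2}.$$

The next lemma is used for the positive result. It adds to each term of a bounded sequence a nonnegative combination of its neighbours, so that the new sequence moves slowly on average.

**Lemma 1.5** *Let $\{v_n\}_{n\in\mathbb Z}$ be a bounded sequence in a superreflexive space, and let $\varepsilon>0$. There are numbers $c_i\ge0$, finitely many of them nonzero and with $c_0=1$, and a bounded sequence $h_n\ge0$, such that $w_n=\sum_ic_iv_{n+i}$ satisfies*

$$\|w_{n+1}-w_n\|\le\varepsilon+h_n-h_{n+1},\quad\forall n.$$

*Proof* Take an equivalent uniformly convex norm $\|\cdot\|_0$ and put

$$D(a,b)=\tfrac12\|a\|_0^2+\tfrac12\|b\|_0^2-\big\|\tfrac12(a+b)\big\|_0^2.$$

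The function $\|\cdot\|_0^2$ is uniformly convex on bounded sets. Hence there is $K$ such that $\|a-b\|\le\varepsilon/2+KD(a,b)$ on the convex hull of $\{v_n\}$. Choose an integer $L\geq1$ with $K\sup_n\|v_n\|_0^2\le L\varepsilon/2$, and set

$$c_i=\frac1L\sum_{l=0}^{L-1}\big(1-2^{-l}|i|\big)^+,\qquad b_n^l=2^{-l}\sum_{i=0}^{2^l-1}v_{n+i}.$$

Then $c_0=1$ and $w_{n+1}-w_n=L^{-1}\sum_{l<L}(b^l_{n+1}-b^l_{n+1-2^l})$. Therefore

$$\|w_{n+1}-w_n\|\le\frac\varepsilon2+\frac KL\sum_{l<L}\Big(\tfrac12\|b^l_{n+1}\|_0^2+\tfrac12\|b^l_{n+1-2^l}\|_0^2-\|b^{l+1}_{n+1-2^l}\|_0^2\Big).$$

A bounded real sequence differs from any fixed shift of itself by a sequence $h_n-h_{n+1}$ with $h$ bounded. Up to such a difference, the last sum equals

$$\sum_{l<L}\big(\|b_n^l\|_0^2-\|b_n^{l+1}\|_0^2\big)\le\|v_n\|_0^2.$$

This gives the inequality, and adding a constant makes $h$ nonnegative. □

Both counterexamples live in *block spaces*. By this we mean $\ell^2$-sums $E=(\sum_{k\ge1}V_k)_{\ell^2}$, where each $V_k$ is a finite-dimensional coordinate space whose norm is smooth and invariant under sign changes of the coordinates. We write $x^k$ for the $k$th block of $x$, $E_+$ for the cone of vectors with nonnegative coordinates, and $x^+$ for the positive part of $x$. For $x\in E_+$, let $N(x)$ consist of the vectors in $-E_+$ which vanish on the support of $x$.

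**Lemma 1.6** *A block space is reflexive, has normal structure and has a uniformly Gâteaux differentiable norm. The operator $N$, with domain $E_+$, is $m$-accretive. All its resolvents equal $x\mapsto x^+$, which is a sunny nonexpansive retraction onto $E_+$.*

*Proof* Reflexivity is clear. If $x_n\rightharpoonup0$, then $\|x_n+x\|^2-\|x_n\|^2\to\|x\|^2$. Thus Opial's condition holds, and this implies normal structure [19].

We have $j(x)=(j_k(x^k))_k$, where $j_k$ is the duality mapping of $V_k$, which is continuous. So $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets for finitely supported $h$, and by density for all $h$.

The squared norm is an even, convex, differentiable function of each coordinate. Consequently,

$$\text{each coordinate of }j(x)\text{ is zero or has the strict sign of that coordinate of }x.\tag{1.3}$$

It follows that $\langle v,j(y-x)\rangle\le0$ for $v\in N(x)$ and $y\in E_+$, so $N$ is accretive. Also, $x\in z+N(z)$ exactly when $z=x^+$. In particular, $\langle x-x^+,j(y-x^+)\rangle\le0$ for $y\in E_+$. This inequality characterizes sunny nonexpansive retractions [20]. □

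The last lemma produces strong pseudocontractions which have essentially a prescribed size in a block, as long as some coordinate of that block is still zero.

**Lemma 1.7** *Let $E$ be a block space, $0<\alpha<1$ and $q\in\{1,2\}$. For each $k$, let $v^k_1,\dots,v^k_{d_k}$ be distinct coordinates of the $k$th block, and let $\psi_k:E_+\to[0,\infty)$ be Lipschitz. Then there are Lipschitz mappings $g^k:E_+\to[0,\infty)^{d_k}$ with the following properties, where $|\cdot|_q$ is the $\ell^q$ norm.*

- (a) *$|g^k(x)|_q\le\psi_k(x)$.*
- (b) *If $v_i^k(x)=0$, then $g^k_l(x)=0$ for $l>i$, and $|g^k(x)|_q\ge q^{-1/q}\psi_k(x)$.*
- (c) *Let $f(x)$ have the entry $g_i^k(x)$ in each coordinate $v_i^k$, and zero elsewhere. If $f$ takes its values in $E$, then it is an $\alpha$-strong pseudocontraction of $E_+$.*

*Proof* Fix $k$ and omit it from the notation. Put $R_0=\psi_k$ and define successively

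$$g_i=(R_{i-1}-M_iv_i)^+,\qquad R_i=R_{i-1}-g_i^{\,q}R_{i-1}^{1-q},$$

with $R_i=0$ where $R_{i-1}=0$. The constants $M_i>0$ are chosen below. The function $(R,g)\mapsto g^qR^{1-q}$ is Lipschitz on the cone $0\le g\le R$, so all the $g_i$ and $R_i$ are nonnegative and Lipschitz. Furthermore,

$$g_i^{\,q}\le R_{i-1}^q-R_i^q\le q\,g_i^{\,q}.$$

Summation gives (a). It also gives (b), because $v_i(x)=0$ forces $R_i(x)=0$.

Let $\Lambda_i\ge1$ be a Lipschitz constant of $R_{i-1}$. It does not depend on $M_i$. Write $j(w)_i$ for the entry of $j(w)$ in the coordinate $v_i$. This entry is a continuous homogeneous function of $w^k$, and by (1.3) it vanishes when $v_i(w)=0$. Since the unit ball of $V_k$ is compact, we can choose $M_i$ so large that

$$M_i|v_i(w)|\le\Lambda_i\|w\|\quad\Longrightarrow\quad|j(w)_i|\le\alpha2^{-k-i}\Lambda_i^{-1}\|w\|.$$

Let $w=x-y$ and suppose that $(g_i(x)-g_i(y))j(w)_i>0$. After interchanging $x$ and $y$ if necessary, both factors are positive, and so $v_i(w)>0$. Then

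$$0<g_i(x)-g_i(y)\le\Lambda_i\|w\|-M_iv_i(w).$$

The choice of $M_i$ now gives $(g_i(x)-g_i(y))j(w)_i\le\alpha2^{-k-i}\|w\|^2$. Summing over $i$ and $k$ proves (c). □

## 2 Main results

We begin with the first question. In the following theorem the space, the operator and the anchor are fixed before the parameters are chosen.

**Theorem 2.1** *Let $\alpha,c\in(0,1)$. There are a uniformly convex norm on $E=\ell^2$ with $\|x\|_2^2\le\|x\|^2\le(1+c)\|x\|_2^2$, an operator $A$ and a mapping $f$ which satisfy* (H) *and have the following properties.*

- (i) *$C=D(A)$ is the positive cone and is a sunny nonexpansive retract of $E$. Moreover, $A^{-1}(0)=\{0\}$ and $f(C)$ is bounded.*
- (ii) *Let $x_0\in C$ be nonzero and finitely supported, and let the parameters satisfy*

$$\alpha_n\to0,\qquad\inf_n\gamma_n>0,\qquad\inf_nr_n>0,\qquad\sup_n|r_{n+1}-r_n|<\infty.\tag{2.1}$$

*Then the sequence generated by the error-free process* (V) *does not converge strongly. In particular, this holds for all parameters satisfying* (1.2).

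*Proof* **Step 1. The space.** Put $\omega_k=2^{-(k+2)^2}$ for $k\ge0$. For $k\ge1$, put

$$\eta_k=8\omega_{k-1}^2\le\tfrac1{32},\qquad d_k=\omega_k^{-2},$$

and choose $p_k\in(1,2]$ with $2^{2/p_k-2}\ge1-\eta_k$. Let $|\cdot|$ denote the Euclidean norm, and equip $V_k=\mathbb R\times\mathbb R^{d_k}$ with the smooth norm

$$\|(s,v)\|^2=(1-c)(s^2+|v|^2)+c\big(|s|^{p_k}+|v|^{p_k}\big)^{2/p_k}.$$

The resulting block space $E$ is $\ell^2$, and its norm satisfies the stated bounds. It is uniformly convex because $\|\cdot\|^2-(1-c)\|\cdot\|_2^2$ is convex. We have $\|(s,0)\|=|s|$ and $\|(0,v)\|=|v|$. By Hölder's inequality and the choice of $p_k$,

$$\|(s,v)\|^2\ge(1-\eta_k)\big(s^2+|v|^2+2c|s||v|\big)\ge(1-\eta_k)\big(|s|+c|v|\big)^2.\tag{2.2}$$

Let $C=E_+$. For $x\in C$ with blocks $x^k=(s^k,v^k)$, define $\nu(x)\in\ell^2$ by

$$\nu(x)^k=s^k+c|v^k|.$$

By (2.2), $\nu(x)^k\le2\|x^k\|$.

**Step 2. The operator.** For $a=(a^k)_{k\ge1}\in\ell^2$, with $a^0=0$, set

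$$(Ba)^k=\omega_{k-1}a^{k-1}-\omega_ka^{k+1}-\eta_ka^k.$$

The off-diagonal part of $B$ is skew, so $\langle Ba,a\rangle=-\sum\eta_k(a^k)^2$. Also,

$$\|Ba\|_2^2\le3\sum_k(\omega_k^2+\omega_{k-1}^2+\eta_k^2)(a^k)^2\le\sum_k\eta_k(a^k)^2.$$

Hence

$$\|a+Ba\|_2^2\le\sum_k(1-\eta_k)(a^k)^2.\tag{2.3}$$

Define $T:C\to E$ by $(Tx)^k=\big(((I+B)\nu(x))^k,0\big)$. By (2.2) and (2.3), $T$ is nonexpansive. Therefore

$$A=I-T+N$$

is accretive, with domain $C$. The inclusion $x\in z+rAz$ is equivalent to

$$(1+r)z=(x+rTz)^+.\tag{2.4}$$

The contraction principle solves (2.4) for every $x\in E$, so $A$ is $m$-accretive. The origin is a zero of $A$. Any zero satisfies $z=(Tz)^+$, so its $v$-components vanish, and then (2.3) gives $z=0$.

Let $x\in C$, $z=J_rx$, $\xi=\nu(x)$ and $\zeta=\nu(z)$. By (2.4), the $v$-component of $z^k$ is $v^k/(1+r)$, and

$$(1+r)\zeta^k=\max\big\{c|v^k|,\ \xi^k+r\zeta^k+r(B\zeta)^k\big\}.$$

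Since $c|v^k|\le\xi^k$, we obtain

$$\xi^k+r(B\zeta)^k\le\zeta^k\le\xi^k+r\omega_{k-1}\zeta^{k-1}.\tag{2.5}$$

If $x\ne0$, the left inequality shows that $\zeta\ne0$. If $\zeta$ had a last nonzero entry $\zeta^l$, the same inequality with $k=l+1$ would give $r\omega_l\zeta^l\le0$. Thus

$$J_rx\text{ has infinitely many nonzero blocks for each }x\in C\setminus\{0\}.\tag{2.6}$$

**Step 3. The anchor.** The function

$$\psi_k(x)=\frac{\|x^k\|}{\max\{\|x\|,\|x\|^{1/2},1/k\}}$$

is Lipschitz, being a bounded quotient of Lipschitz functions with denominator at least $1/k$. Apply Lemma 1.7 with $q=2$ to the coordinates of $v^k$, and put $f(x)^k=(0,g^k(x))$. Then

$$\|f(x)\|^2\le\sum_k\psi_k(x)^2\le\min\{1,\|x\|\}.$$

So $f$ is an $\alpha$-strong pseudocontraction of $C$ with bounded range, and it is continuous at $0$. At other points, continuity follows from that of the $g^k$ and from the bound $\|f(x)^k\|\le\|x^k\|/\|x\|$, which controls the tails. Together with Lemma 1.6, this proves (H) and (i).

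**Step 4. The anchor cancels the damping.** Take $x_0$ and parameters as in (ii), and suppose that $\{x_n\}$ converges strongly. Put $z_n=J_{r_n}x_n$. From (V) and (2.1) we get $\|z_n-x_n\|\to0$. By Lemma 1.3 the limit is a zero of $A$, so $x_n\to0$.

Write $x_n^k=(s_n^k,v_n^k)$, and set

$$\xi_n=\nu(x_n),\qquad\zeta_n=\nu(z_n),\qquad t_n^k=|v_n^k|,\qquad m_n^k=\xi_n^k-\frac c2t_n^k,$$

$$\rho_n=(1-\alpha_n)\gamma_nr_n,\qquad\lambda_n=(1-\alpha_n)\Big(1-\frac{\gamma_nr_n}{1+r_n}\Big).$$

By (2.1), $\lambda=\sup_n\lambda_n<1$ and $\tau=\inf_n(1-\alpha_n)\gamma_n>0$. We have $x_{n+1}\ge\tau z_n$ coordinatewise, and therefore

$$\tau\zeta_n^k\le\xi_{n+1}^k\le2m_{n+1}^k.\tag{2.7}$$

By (2.6) and induction, each $x_n$ with $n\ge1$ has infinitely many nonzero blocks.

The $v$-components satisfy

$$v_{n+1}^k=\lambda_nv_n^k+\alpha_ng^k(x_n).$$

Both summands have nonnegative entries, so

$$t_{n+1}^k\ge\max\{\lambda_nt_n^k,\ \alpha_n|g^k(x_n)|\}.\tag{2.8}$$

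For large $k$ we have $v_0^k=0$. Lemma 1.7(b) and induction then show that $v_n^k$ is supported in the first $n$ coordinates, and that $|g^k(x_n)|\ge\psi_k(x_n)/\sqrt2$, for all $n<d_k$. Since $x_n\to0$, the denominator of $\psi_k(x_n)$ is small when $n$ and $k$ are both large. Hence there are $n_*,k_*\ge1$ such that

$$\frac c2(1-\lambda)|g^k(x_n)|\ge\xi_n^k,\qquad k\ge k_*,\quad n_*\le n<d_k.\tag{2.9}$$

By (V) and (2.5),

$$\begin{aligned}\xi_{n+1}^k&=(1-\alpha_n)\big((1-\gamma_n)\xi_n^k+\gamma_n\zeta_n^k\big)+c(t_{n+1}^k-\lambda_nt_n^k)\\&\ge(1-\alpha_n)\xi_n^k+\rho_n(B\zeta_n)^k+c(t_{n+1}^k-\lambda_nt_n^k).\end{aligned}$$

In terms of $m_n^k$, this reads

$$m_{n+1}^k-m_n^k\ge-\alpha_n\xi_n^k+\rho_n(B\zeta_n)^k+\frac c2\big(t_{n+1}^k-\lambda_n^2t_n^k\big)+\frac c2(1-\lambda_n)^2t_n^k.$$

By (2.8), $t_{n+1}^k-\lambda_n^2t_n^k\ge(1-\lambda)t_{n+1}^k\ge(1-\lambda)\alpha_n|g^k(x_n)|$. So, by (2.9), the third term on the right compensates for the first. With $\kappa=\frac c2(1-\lambda)^2$, we arrive at

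$$m_{n+1}^k\ge m_n^k+\rho_n(B\zeta_n)^k+\kappa t_n^k,\qquad k\ge k_*,\quad n_*\le n<d_k.\tag{2.10}$$

**Step 5. Transport from one block to the next.** Put $\sigma_n=\sum_{i<n}\rho_i$ and

$$P_k=\sup\{m_n^l:\ l\ge k,\ n\ge n_*,\ \sigma_n\le1/\omega_l\}.$$

For large $k$ the index $n=n_*$ is allowed, so $P_k>0$. Strong convergence of $\{x_n\}$ implies $\sup_n\|x_n^l\|\to0$ as $l\to\infty$, and hence $P_k\to0$. We shall contradict this by proving that

$$P_{k+1}\ge(1-K2^{-k})P_k\quad\text{for all large }k.\tag{2.11}$$

From now on, $K$ denotes constants independent of $n$ and $k$.

We have $\tau r_n\le\rho_n\le r_n$, so $n\le K\sigma_n$. Condition (2.1) gives $r_{i+1}^2-r_i^2\le Kr_i$, and thus $r_n^2\le K(1+\sigma_n)$. Fix a large $k$ and write $\varepsilon=2^{-k}$. By the definitions of $\omega_k$, $\eta_k$ and $d_k$,

$$\begin{gathered}\max\{\eta_k,\eta_{k+1},\omega_{k+1}\}\le\varepsilon\omega_k,\\ n<d_k\ \text{ and }\ r_n\omega_k\le\varepsilon\quad\text{whenever }\sigma_n\le3/\omega_k.\end{gathered}\tag{2.12}$$

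Set

$$X_n=\min\{m_n^k,P_k\},\qquad Y_n=m_n^{k+1},\qquad\theta_n=\rho_n\omega_k.$$

Consider $n\ge n_*$ with $\sigma_{n+1}\le3/\omega_k$. Since $3/\omega_k\le1/\omega_{k+1}$, the definition of $P_k$ and (2.7) give

$$Y_n,\,Y_{n+1}\le P_{k+1}\le P_k,\qquad\zeta_n^{k+1},\,\zeta_n^{k+2}\le KP_k.$$

We claim that

$$\begin{aligned}X_{n+1}&\ge X_n-\theta_nY_n-\theta_nt_n^{k+1}-K\varepsilon\theta_nP_k,\\ Y_{n+1}&\ge Y_n+\theta_nX_n+\kappa t_n^{k+1}-K\varepsilon\theta_nP_k.\end{aligned}\tag{2.13}$$

The first inequality is trivial if $m_{n+1}^k\ge P_k$. Otherwise, (2.7) gives $\zeta_n^k\le KP_k$, and the right inequality in (2.5) gives

$$\zeta_n^{k+1}\le Y_n+t_n^{k+1}+K\varepsilon P_k.$$

Substituting these two bounds into (2.10) for the block $k$, and using (2.12), proves the first inequality.

For the second, the left inequality in (2.5) gives

$$(1+r_n\eta_k)\zeta_n^k\ge\xi_n^k-r_n\omega_k\zeta_n^{k+1}\ge X_n-K\varepsilon P_k.$$

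Since $r_n\eta_k\le\varepsilon$ and $X_n\le P_k$, it follows that $\zeta_n^k\ge X_n-K\varepsilon P_k$. Now (2.10) for the block $k+1$, together with (2.12), proves the second inequality.

The system (2.13) is essentially a rotation, which we follow for a quarter turn. Take any $n_0\ge n_*$ with $\sigma_{n_0}\le1/\omega_k$. For $n\ge n_0$, put

$$\phi_n=\frac{2\varepsilon}\kappa+\omega_k(\sigma_n-\sigma_{n_0}),\qquad Z_n=X_n\cos\phi_n+Y_n\sin\phi_n.$$

Let $n_1$ be the last index with $\phi_{n_1}\le\pi/2$. Then $\sigma_{n_1}\le3/\omega_k$, so $\theta_n\le\varepsilon$ for $n\le n_1$. In particular, $\cos\phi_{n_1}\le\varepsilon$.

For $n_0\le n<n_1$, multiply the inequalities (2.13) by $\cos\phi_{n+1}$ and $\sin\phi_{n+1}$, respectively, and add them. The coefficient of $t_n^{k+1}$ is nonnegative, because

$$\kappa\sin\phi_{n+1}\ge\tfrac12\kappa\phi_{n+1}\ge\varepsilon\ge\theta_n.$$

By Taylor's formula, the coefficients of $X_n$ and $Y_n$ differ from $\cos\phi_n$ and $\sin\phi_n$ by at most $\theta_n^2/2$. Therefore $Z_{n+1}\ge Z_n-K\varepsilon\theta_nP_k$. These $\theta_n$ have sum at most $\pi/2$, so

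$$m_{n_0}^k\cos(2\varepsilon/\kappa)\le Z_{n_0}\le Z_{n_1}+K\varepsilon P_k\le P_{k+1}+K\varepsilon P_k.$$

Thus $m_{n_0}^k\le P_{k+1}+K\varepsilon P_k$ for every admissible $n_0$. All the other terms in the definition of $P_k$ are at most $P_{k+1}$, so (2.11) follows.

Since $\sum2^{-k}<\infty$, inequality (2.11) keeps $P_k$ bounded away from zero. This contradiction proves (ii). □

**Remark 2.2** Theorem 2.1 allows the parameters to depend on $A$, $f$ and $x_0$. It therefore also rules out every line search or adaptive rule whose output satisfies (2.1). It includes the unrelaxed process $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_1x_n$. For the same space and operator, the path (1.1) converges, and so does (V) under (1.2) for every constant anchor [4]. Hence the passage from constant anchors to contractions in [6] does not extend to continuous strong pseudocontractions.

Step 4 needs $\lambda<1$, that is, each step must give a definite weight to the resolvent. We now show that convergence returns when this weight tends to zero.

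**Theorem 2.3** *Assume* (H)*, and let $E$ be superreflexive. Let $\{x_n\}$ be generated by* (V)*, where*

- (a) *$\sum_n\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$;*
- (b) *$\gamma_n\to0$ and $\alpha_n/\gamma_n\to0$;*
- (c) *$\sum_n\gamma_n\|e_{n+1}\|<\infty$ and $\sum_n\delta_n<\infty$;*
- (d) *$r_n\ge r>0$ and $|r_{n+1}-r_n|/\gamma_n\to0$.*

*If $\{x_n\}$ is bounded, then it converges strongly to $Q(f)$. The sequence is bounded whenever $f(C)$ is bounded.*

*Proof* After a translation, we may assume that $Q(f)=0$. Then $0\in C$, and every resolvent fixes $0$. The last assertion follows from

$$\|x_{n+1}\|\le\max\{\|x_n\|,\|f(x_n)\|,\|u_n\|\}+\gamma_n\|e_{n+1}\|.$$

Suppose now that $\{x_n\}$ is bounded, and let $M>0$ bound all of $\|x_n\|$, $\|f(x_n)\|$ and $\|u_n\|$. Put

$$S_n=(1-\gamma_n)I+\gamma_nJ_{r_n},\qquad\chi_n=\gamma_n\|e_{n+1}\|+2M\delta_n.$$

Then $S_n$ is nonexpansive, $\sum\chi_n<\infty$, and

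$$\big\|x_{n+1}-S_nx_n-\alpha_n(f(x_n)-S_nx_n)\big\|\le\chi_n.\tag{2.14}$$

We first show that $\|x_n-J_rx_n\|\to0$. Fix $\Lambda>0$. Since $\sum\gamma_n=\infty$, for each large $n$ there is $m<n$ with

$$\Lambda\le\sum_{m\le i<n}\gamma_i\le\Lambda+1,$$

and $m\to\infty$ as $n\to\infty$. Define $z_m=x_m$ and $z_{i+1}=(1-\gamma_i)z_i+\gamma_iJ_{r_n}z_i$ for $m\le i<n$. By (d), $\max_{m\le i\le n}|r_i-r_n|\to0$. Hence (2.14), Lemma 1.3 and (b) give

$$\|x_n-z_n\|\le\sum_{m\le i<n}\Big(2M\alpha_i+\chi_i+\frac{2M}r\gamma_i|r_i-r_n|\Big)\to0.$$

Apply Lemma 1.4 on the closed ball of radius $M$ about $0$. It yields $\limsup_n\|x_n-J_{r_n}x_n\|\le2M/\sqrt\Lambda$. Since $\Lambda$ is arbitrary, Lemma 1.3 gives $\|x_n-J_rx_n\|\to0$. By Lemma 1.1,

$$\limsup_{n\to\infty}\langle f(0),j(x_n)\rangle\le0.\tag{2.15}$$

Next we measure the distance from $x_n$ to a moving point near the origin. Fix $\varepsilon>0$ and apply Lemma 1.5 to $v_n=f(x_n)$, extended by $0$ for $n<0$. The $o$-terms below may depend on $\varepsilon$. Define

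$$p_n=\alpha_nw_n,\qquad\tilde x_n=x_n+\alpha_n(f(x_n)-x_n),\qquad q_n=p_n+x_n-\tilde x_n.$$

Because $c_0=1$,

$$q_n=\alpha_n\Big(x_n+\sum_{i\ne0}c_iv_{n+i}\Big).$$

This is a nonnegative combination of points of $C$ whose total weight tends to zero. Since $0\in C$, we have $q_n\in C$ for large $n$. Also, $p_n\to0$ and $q_n\to0$.

By construction, $\tilde x_n-p_n=x_n-q_n$. The convexity of $\|\cdot\|^2$ and the pseudocontractivity of $f$ at the pair $x_n,q_n$ give

$$\begin{aligned}\|\tilde x_n-p_n\|^2&\le\|x_n-p_n\|^2+2\alpha_n\langle f(x_n)-x_n,j(x_n-q_n)\rangle\\&\le\|x_n-p_n\|^2-2(1-\alpha)\alpha_n\|x_n-q_n\|^2+2\alpha_n\langle f(q_n)-q_n,j(x_n-q_n)\rangle.\end{aligned}$$

The last pairing has upper limit at most $0$, by (2.15), the continuity of $f$ at $0$ and the uniform Gâteaux differentiability of the norm. With $\mu=2(1-\alpha)$, we obtain

$$\|\tilde x_n-p_n\|^2\le(1-\mu\alpha_n)\|x_n-p_n\|^2+o(\alpha_n).\tag{2.16}$$

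The point $p_n$ need not be a zero of $A$, and this is where $\gamma_n\to0$ is essential. The mapping $S_n-I$ is $2\gamma_n$-Lipschitz and vanishes at $0$. Together with (2.14), this gives

$$\|S_np_n-p_n\|\le2\gamma_n\alpha_n\|w_n\|=o(\alpha_n),\qquad\|x_{n+1}-S_n\tilde x_n\|\le6M\alpha_n\gamma_n+\chi_n.$$

By (a), $\|p_{n+1}-p_n\|\le\alpha_n\|w_{n+1}-w_n\|+o(\alpha_n)$. Consequently,

$$\|x_{n+1}-p_{n+1}\|\le\|\tilde x_n-p_n\|+\alpha_n\|w_{n+1}-w_n\|+o(\alpha_n)+\chi_n.$$

For large $n$, the first two norms in this inequality are at most $2M$. Hence (2.16) and Lemma 1.5 yield

$$\|x_{n+1}-p_{n+1}\|^2\le(1-\mu\alpha_n)\|x_n-p_n\|^2+4M\alpha_n(\varepsilon+h_n-h_{n+1})+o(\alpha_n)+4M\chi_n.$$

Put $W_n=\|x_n-p_n\|^2+4M\alpha_nh_n$. Since $\{h_n\}$ is bounded, $\alpha_n\to0$ and $\alpha_{n+1}-\alpha_n=o(\alpha_n)$, we have

$$W_{n+1}\le(1-\mu\alpha_n)W_n+4M\varepsilon\alpha_n+o(\alpha_n)+4M\chi_n.$$

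Lemma 1.2, applied to $(W_n-4M\varepsilon/\mu)^+$, gives

$$\limsup_{n\to\infty}\|x_n\|^2=\limsup_{n\to\infty}W_n\le4M\varepsilon/\mu.$$

Neither $M$ nor $\mu$ depends on $\varepsilon$, so $x_n\to0$. □

For powers of $n$, the two theorems give an exact threshold.

**Corollary 2.4** *Let $0\le b<a\le1$, and consider the error-free process* (V) *with*

$$\alpha_n=(n+2)^{-a},\qquad\gamma_n=\tfrac12(n+2)^{-b},\qquad r_n=1.$$

*The following statements are equivalent.*

- (i) *The process converges strongly from every initial point whenever* (H) *holds, $E$ is uniformly convex and $f(C)$ is bounded.*
- (ii) *$b>0$.*

*Proof* Use Theorem 2.3 if $b>0$ and Theorem 2.1 if $b=0$. □

We turn to the third question. By a *prescribed averaging process* we mean a recursion

$$x_{n+1}=\sum_{i=0}^n\big(a_{n,i}x_i+b_{n,i}f(x_i)+c_{n,i}J_{r_{n,i}}x_i\big),$$

in which the coefficients are nonnegative with sum $1$, and neither they nor the numbers $r_{n,i}>0$ depend on $f$ or $x_0$. Convergence refers to the whole sequence $\{x_n\}$.

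**Theorem 2.5** *Let $0<\alpha<1$. There are $E$, $A$ and $f$ satisfying* (H)*, with $C$ a sunny nonexpansive retract of $E$ and $f(C)$ bounded, which have the following property. Every prescribed averaging process fails to converge strongly to the limit of the path* (1.1) *from some initial point, either for the anchor $f$ or for the contraction $x\mapsto x/2$ of $C$.*

*Proof* Choose $p_k\in(1,2]$ with $k^{1-1/p_k}\le2$. Let $E$ be the block space with $V_k=(\mathbb R^k,|\cdot|_{p_k})$, and let $C=E_+$ and $A=N$. Lemma 1.6 gives the required properties of $E$, $C$ and $A$.

For $x\in C$, let $\sigma(x)^k$ be the sum of the coordinates of $x^k$. Then $\|x^k\|\le\sigma(x)^k\le2\|x^k\|$. Put

$$G(x)=\frac2{\max\{1,2\|\sigma(x)\|_2\}},\qquad\psi_k(x)=G(x)\sigma(x)^k.$$

Each $\psi_k$ is Lipschitz. Let $f$ be given by Lemma 1.7 with $q=1$, applied to all coordinates. Then $\|f(x)\|\le\|\sigma(f(x))\|_2\le1$ and $\|f(x)^k\|\le4\|x^k\|$. So $f$ is a continuous $\alpha$-strong pseudocontraction with bounded range, and $f(0)=0$.

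All resolvents are the identity on $C$. Thus the path (1.1) is identically $0$ for both anchors, and any prescribed averaging process takes the form

$$x_n=\pi_nx_0+\sum_{i<n}\pi_{n,i}f(x_i)$$

with fixed convex coefficients. Define polynomials by

$$H_n(t)=\pi_n+t\sum_{i<n}\pi_{n,i}H_i(t).$$

Each $H_n$ has nonnegative coefficients, has degree at most $n$, and satisfies $H_n(1)=1$. For the anchor $x\mapsto x/2$ the iterates are $H_n(1/2)x_0$. We may therefore assume that $H_n(1/2)\to0$. The Cauchy–Schwarz inequality gives $H_n(1/2)H_n(2)\ge1$, so $H_n(2)\to\infty$.

Choose $b_k\ge0$ with $\sum b_k^2\le1$ and $\sup_kb_kH_{k-1}(2)=\infty$. Run the process with the anchor $f$ from the point with blocks $x_0^k=(b_k,0,\dots,0)$. By convexity, $\|\sigma(x_n)\|_2\le1$, and so $G(x_n)\ge1$ for all $n$. Lemma 1.7(b) and induction show that, for $n\le k-1$, the block $x_n^k$ is supported in its first $n+1$ coordinates and

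$$\sigma(x_n)^k=b_k\Gamma_n,\qquad\text{where }\ \Gamma_n=\pi_n+\sum_{i<n}\pi_{n,i}G(x_i)\Gamma_i\ge1.$$

Suppose that $x_n\to0$. Then there is $m$ such that $G(x_i)=2$ for $i\ge m$. For $i<m$ we have $G(x_i)\Gamma_i\ge1\ge2^{-m}\cdot2H_i(2)$. Induction now gives $\Gamma_n\ge2^{-m}H_n(2)$ for all $n$. Hence

$$1\ge\sigma(x_{k-1})^k\ge2^{-m}b_kH_{k-1}(2),\quad\forall k\ge1,$$

which contradicts the choice of $\{b_k\}$. □

**Remark 2.6** In this example, the error-free process (V) converges for the anchor $x\mapsto x/2$ whenever $\sum\alpha_n=\infty$. It therefore fails for $f$ from some initial point, so superreflexivity cannot be omitted from Theorem 2.3. Normal structure enters Theorem 2.3 only through Lemma 1.1, where it supplies fixed points of nonexpansive self-mappings of bounded closed convex sets. The preprint [21] obtains such fixed points in all reflexive spaces; we have not used it.

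**Remark 2.7** Theorems 2.1 and 2.3 do not cover all parameter sequences. For instance, they leave open the case $\liminf_n\gamma_n=0<\limsup_n\gamma_n$. We do not know a necessary and sufficient condition on general sequences for the convergence statement in Corollary 2.4(i).
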